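# A Square-Root Bottleneck for the Smoothed Rank Function Algorithm under the Spherical Section Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed rank function (SRF) algorithm seeks a low-rank solution of linear equations by following increasingly accurate non-convex approximations of the rank. Under the $\Delta$-spherical section property, the global optimizers of these approximations are known to converge to any solution of rank below $\Delta/2$. We determine how much of this guarantee holds for the iterates. For $n\times n$ matrices, the Gaussian kernel, step sizes at most one, and geometric schedules with ratio at least $1/2$, the largest rank that can be guaranteed is of order $\Delta^2/n$. In particular, each such choice of parameters fails on a rank-one matrix for an explicit operator whose restricted isometry constants vanish asymptotically at all orders $o(\sqrt n)$. On our main example, exact continuation along stationary points cannot reach the solution either.

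We also quantify the effect of changing the kernel. For a class of flat kernels with normalized height $2\le H\le 2n/\Delta$, the threshold is of order $H\Delta^2/n$. Within this class, a height of order $n/\Delta$ is necessary and sufficient to match the order of the nuclear norm guarantee.

## I. Introduction

Many estimation problems in signal processing and control require finding a low-rank matrix $X_\star$ from measurements $b=\mathcal A(X_\star)$. The standard convex method is nuclear norm minimization (NNM) [2]. Malek-Mohammadi, Babaie-Zadeh, Amini, and Jutten [1] proposed a non-convex alternative, SRF, which extends the SL0 algorithm for sparse vectors [3]. It applies gradient projection to a smooth approximation of the rank while reducing a smoothing parameter $\delta$.

The theory in [1] assumes the $\Delta$-spherical section property. Under this property, a solution of rank $r<\Delta/2$ is the unique rank minimizer [4], and NNM finds it when $r<\Delta/4$ [5]. Theorem 4 of [1] shows that the *global* optimizers of the smoothed problems converge to $X_\star$ throughout the larger range. The convergence of the algorithm itself is left open there. The spherical section guarantees in the later papers [7], [8] also concern global optimizers.

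In this work, we answer that question up to absolute constants. For each of the three kernels suggested in [1], normalized step sizes at most one, and geometric schedules with ratio at least $1/2$, the worst-case threshold is
$$r\asymp \Delta^2/n .$$
Thus SRF needs $\Delta$ of order $\sqrt{rn}$, whereas NNM needs only $\Delta>4r$. Our examples also satisfy the restricted isometry property (RIP) of order proportional to $\Delta$, with an arbitrarily small constant. Hence, in this parameter range, SRF has no guarantee from RIP of order $O(r)$, unlike NNM [2] and ADMiRA [12]. The examples are diagonal, so they apply to SL0 as well.

The closest earlier result is the convergence theorem for SL0 of Mohimani, Babaie-Zadeh, Gorodnitsky, and Jutten [6]. It uses a quadratic spline tuned to a null space constant $\gamma(n_0)$, and it allows sparsity below $n_0/(2+2\gamma(n_0))$. The vector spherical section property gives $1+\gamma(\lfloor\Delta/4\rfloor)\le4n/\Delta$. A sufficient condition of order $\Delta^2/n$ is therefore implicit in [6], for vectors and an operator-dependent kernel. Our main contribution is the lower bound. Our matching convergence theorem covers matrices and the Gaussian kernel, and it reaches order $\Delta$ for suitably wide splines.

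Failures of related methods are known. Aravkin, Burke, and He [9] make reweighted least squares fail from a chosen starting point, near the boundary of the null space condition. Zhang, Wainwright, and Jordan [10] construct bad local minima of separable penalties for ill-conditioned designs. McRae and Zhang [11] give sharp landscape counterexamples for the non-convex matrix LASSO. Here the algorithm starts at its prescribed point, and the operator lies arbitrarily far inside the region where NNM succeeds.

Section II formulates the problem. Section III constructs the examples, and Section IV proves the matching convergence theorem. Section V concludes the paper.

## II. Problem Formulation

Let $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear, $n=\min(n_1,n_2)$, and $b=\mathcal A(X_\star)$. A matrix $X$ is *feasible* if $\mathcal A(X)=b$. Let $P$ be the orthogonal projection onto $\operatorname{null}(\mathcal A)$. The feasible matrix of least Frobenius norm is $\widetilde X=X_\star-PX_\star$. Throughout, $1\le\Delta\le n$.

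**Definition 1.** The operator $\mathcal A$ has the *$\Delta$-spherical section property* if $\|Z\|_*\ge\sqrt\Delta\|Z\|_F$ for all $Z\in\operatorname{null}(\mathcal A)$. We call it a *$\Delta$-isometry* if
$$\big|\,\|\mathcal A(X)\|_2-\|X\|_F\big|\le\|X\|_*/\sqrt\Delta\quad\text{for all }X. \tag{1}$$

A $\Delta$-isometry has the $\Delta$-spherical section property. It also preserves the norm of every matrix of rank at most $\ell$ within a factor $1\pm\sqrt{\ell/\Delta}$, which is the RIP of [2].

**Assumption 1.** A *kernel* is given by a continuous nonincreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(1)\ge1/2$. Put
$$\psi(x)=x\varphi(|x|),\qquad g(x)=\int_0^x\psi(t)\,dt,\qquad \omega=\max\{1,\sup\psi\}.$$
We assume that $g\le H$ for an integer $H\ge2$, called the *height*. The kernel is *flat* if, in addition, $\omega=1$ and $\psi\ge1/2$ on $[1,H/2]$.

The function $f$ of [1] is $1-g/g(\infty)$. Every $f$ admitted there for which $-f'(x)/x$ is nonincreasing on $(0,\infty)$ takes this form after rescaling $\delta$ and the step size. The three kernels of [1] correspond to
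$$\varphi(x)=e^{-x^2/2},\qquad \operatorname{sech}^2(x^2/2),\qquad(1+x^2/4)^{-2}.$$
All three are flat with $H=2$, and only the last has been rescaled. For any $H$, both $\psi(x)=\tanh(x)e^{-x^2/H^2}$ and the spline of [6] with $\gamma=H$ give flat kernels of height $H$.

Monotonicity of $\varphi$ implies, for $0<c\le1$,
$$\psi(x)^2\le x\psi(x)\le2g(x)\le x^2,\qquad g(x/c)\le g(x)/c^2,\qquad g(1)\ge1/4. \tag{2}$$

For a singular value decomposition $Y=U\operatorname{diag}(\sigma_i)V^T$, write $\psi(Y)=U\operatorname{diag}(\psi(\sigma_i))V^T$ and
$$G(Y)=\sum_i g(\sigma_i),\qquad E(Y)=\sum_i\sigma_i\psi(\sigma_i),\qquad \nu(Y)=\|P\psi(Y)\|_F .$$
The SRF iteration is
$$X_0=\widetilde X,\qquad X_{k+1}=X_k-\mu\delta_kP\psi(X_k/\delta_k),\qquad\delta_k=\delta_0c^{\lfloor k/L\rfloor}. \tag{3}$$
A *stage* consists of the $L$ steps that share one value of $\delta$. We set $Y_k=X_k/\delta_k$. The parameters are *admissible* if
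$$0<\mu\le1,\qquad L\in\{1,2,\dots\},\qquad 1/2\le c<1,\qquad\delta_0\ge\|\widetilde X\|_2,\quad\delta_0>0 .$$
This includes the settings recommended in [1].

We use the standard principle behind Klein's trace inequality. If symmetric matrices $S,T$ have orthonormal eigenpairs $(s_i,x_i)$ and $(t_j,y_j)$, then
$$\operatorname{tr}\alpha(S)\beta(T)=\sum_{i,j}\langle x_i,y_j\rangle^2\alpha(s_i)\beta(t_j). \tag{4}$$
Consequently, a scalar inequality $\sum_l\alpha_l(s)\beta_l(t)\ge0$ implies the corresponding trace inequality. Our first lemma applies this to the majorization used in reweighted least squares; see, e.g., [13].

**Lemma 1.** *If $0<\mu,q\le1$ and $Y'=q^{-1}(Y-\mu P\psi(Y))$, then*
$$2G(Y')\le2G(Y)+q^{-2}\big[(1-q^2)E(Y)-\mu\,\nu(Y)^2\big].$$

*Proof.* The function $2g(\sqrt t)$ is concave, with derivative $\varphi(\sqrt t)$. Let $W=\varphi((YY^T)^{1/2})$. The tangent inequality and (4) give
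$$2G(Y')\le2G(Y)+\operatorname{tr}W(Y'Y'^T-YY^T).$$
We have $0\preceq W\preceq I$ and $WY=\psi(Y)$. Hence $\operatorname{tr}WYY^T=E$, and
$$q^2\operatorname{tr}WY'Y'^T\le E-2\mu\nu^2+\mu^2\nu^2\le E-\mu\nu^2 .\qquad\blacksquare$$

## III. The Proposed Example

### A. The main idea

The example is modeled on a chain with nodes $u_1,\dots,u_K$, joined by springs whose extensions are $v_1,\dots,v_K$. The springs can be relaxed by moving a single additional variable $s$, which gives the low-rank solution. They can also be relaxed by moving all the nodes.

The penalty attaches each variable to zero. As $\delta$ decreases, the chain detaches from its free end, and only a small part of it resists at any time. The tension therefore never becomes large enough to detach $s$. Lemmas 3 and 4 make these two statements precise.

### B. The measurement operator

Fix a kernel of height $H$ and an integer $r$ with
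$$2^{67}H\Delta^2/n\le r\le\Delta/\omega^2. \tag{5}$$
Set
$$K=\lceil2^{24}\Delta/r\rceil,\quad\Gamma=2^{10}HK,\quad M=64\Gamma,\quad\varepsilon=2^{-8}/H,\quad a=2^{10}K^{3/2}.$$
Then $\omega^2\le K\le2^{25}\Delta/r$, $M\varepsilon=2^8K$, and $M\varepsilon^2=K/H$.

For $s\in\mathbb R$ and $u,v\in\mathbb R^K$, let $D(s,u,v)$ be the $n\times n$ diagonal matrix containing $r$ copies of $s$, $r$ copies of each $u_j$, and $rM$ copies of each $v_j$, followed by zeros. These entries fit, since
$$r(1+K+KM)\le2^{17}rHK^2\le 2^{67}H\Delta^2/r\le n.$$
The feasible set will consist of the matrices $D(s,u,v)$ with
$$v_j=\varepsilon\,(1-s/a-u_j+u_{j+1}),\qquad1\le j\le K,\qquad u_{K+1}=0. \tag{6}$$
It contains the mutually orthogonal matrices
$$X_\star=D(a,0,0),\qquad X_\dagger=D\big(0,(K,K-1,\dots,1),0\big),$$
of ranks $r$ and $rK$. Its direction space has the basis
$$Z_0=X_\star-X_\dagger,\qquad Z_j=D(0,\ e_1+\dots+e_j,\ -\varepsilon e_j),\quad1\le j\le K,$$
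where the $e_j$ are the coordinate vectors. These matrices satisfy
$$\|Z_0\|_F\le1025\sqrt r\,K^{3/2},\qquad\|Z_j\|_F^2=r(j+K/H)\le2rK\quad(j\ge1). \tag{7}$$

**Lemma 2.** *There is a $\Delta$-isometry whose feasible set, for $b=\mathcal A(X_\star)$, is given by (6).*

*Proof.* For any matrix $X$, let $\bar u_j$ and $\bar v_j$ be the averages of its diagonal entries in the positions of $u_j$ and $v_j$. Define
$$\ell_j(X)=-\bar v_j/\varepsilon\quad(j\ge1),\qquad\ell_0(X)=\frac{2}{K(K+1)}\sum_{j=1}^K\big(j\,\ell_j(X)-\bar u_j\big).$$
Then $\ell_i(Z_j)$ is one for $i=j$ and zero otherwise. Thus $\Pi X=\sum_{j=0}^K\ell_j(X)Z_j$ is an oblique projection onto the direction space.

Since $\sum_i|X_{ii}|\le\|X\|_*$,
$$\sum_{j\ge1}|\ell_j(X)|\le\frac{\|X\|_*}{2^8rK},\qquad|\ell_0(X)|\le\frac{2\|X\|_*}{rK^2}.$$
By (7),
$$\|\Pi X\|_F\le2^{12}\|X\|_*/\sqrt{rK}\le\|X\|_*/\sqrt\Delta.$$
Therefore $\mathcal A(X)=\operatorname{vec}(X-\Pi X)$ satisfies (1) and has the required null space. $\blacksquare$

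This certificate is in the spirit of the verifiable recovery conditions of [14].

On the matrices $D(s,u,v)$, the map $\psi$ acts entrywise, and $r$ only multiplies the inner product by a constant. For given $K$, the iteration and the stationary points in the coordinates $(s,u,v)$ therefore do not depend on $r$. *In the proofs of Subsections C–E, we accordingly take the multiplicity $r$ to be one.*

### C. Nearly stationary points

**Lemma 3.** *Let $X$ be feasible, $\delta>0$, and $Y=X/\delta=D(s,u,v)$. If $\|v\|_\infty\le1$ and $\nu(Y)\le1$, then $G(Y)\le\Gamma$. This holds for every kernel of height $H$ with $\omega^2\le K$.*

*Proof.* Put $t=v/\varepsilon$, $p=1/\delta-s/a$, and $h=H/\sqrt K$. By (6),
$$u_j-u_{j+1}=p-t_j .$$
For every null matrix $Z$ we have $|\langle\psi(Y),Z\rangle|\le\|Z\|_F$. Moreover,
$$\langle\psi(Y),Z_j\rangle=\sum_{i\le j}\psi(u_i)-\frac KH\varphi(|v_j|)\,t_j ,$$
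and $\varphi(|v_j|)\ge1/2$. It follows that
$$\frac K{2H}|t_j|\le\sum_{i\le j}|\psi(u_i)|+2\sqrt K. \tag{8}$$
We show that $\|t\|_2\le40H$.

*Case 1: $|p|\ge17h$.* First consider any finite set of real numbers $x_i$ whose pairwise distances are at least $h$. At most two lie in $(-h,h)$. For $x\ge h$,
$$\int_{x-h}^x\psi\ \ge\ \varphi(x)\,h\,(x-h/2)\ \ge\ h\psi(x)/2 .$$
The intervals belonging to different points have disjoint interiors. Treating negative points symmetrically, we obtain
$$\sum_i|\psi(x_i)|\le4H/h+2\omega\le6\sqrt K. \tag{9}$$

Now suppose that $|t_i|\le16h$ for all $i<j$, which is vacuous for $j=1$. Each difference $u_i-u_{i+1}$ with $i<j$ then has the sign of $p$ and modulus at least $h$. So (9) applies to $u_1,\dots,u_j$, and (8) gives $|t_j|\le16h$. By induction, $\|t\|_2\le16H$.

*Case 2: $|p|<17h$.* Let $\tau=\|t\|_2/H$, and consider the null matrix
$$Z=\sum_{j=1}^K(p-t_j)Z_j=D\big(0,u,\varepsilon(t-p\mathbf 1)\big).$$
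By (7) and the Cauchy–Schwarz inequality, $\|Z\|_F\le2KH(\tau+17)$. On the other hand,
$$\langle\psi(Y),Z\rangle=\sum_ju_j\psi(u_j)+\frac KH\sum_j\varphi(|v_j|)\,t_j(t_j-p)\ge KH\Big(\frac{\tau^2}2-17\tau\Big).$$
Hence $\tau^2-38\tau-68\le0$, so $\tau<40$.

In both cases, (2) gives
$$G(Y)\le(K+1)H+\frac K{2H}\|t\|_2^2\le802\,HK\le\Gamma.\qquad\blacksquare$$

**Lemma 4.** *Let $X$ be feasible and $Y=X/\delta=D(s,u,v)$, with $G(Y)\le4\Gamma$. Then $\|v\|_\infty<1$, and the $s$-entry of $P\psi(Y)$ equals $\psi(s)-\xi$ with $|\xi|\le1/8$.*

*Proof.* If some $|v_j|\ge1$, then $G(Y)\ge Mg(1)\ge16\Gamma$, a contradiction.

Since $(I-P)X_\star=\widetilde X$, we have $\xi=\langle\psi(Y),\widetilde X\rangle/a$. The matrix $D(0,0,\varepsilon\mathbf 1)$ is feasible, so $\|\widetilde X\|_F^2\le K^2/H$. By (2), $\|\psi(Y)\|_F^2\le8\Gamma=2^{13}HK$. Therefore $|\xi|\le2^{13/2}K^{3/2}/a<1/8$. $\blacksquare$

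### D. Initialization

**Lemma 5.** *If $\delta_0\ge\|\widetilde X\|_2$, then $G(Y_0)\le\Gamma$.*

*Proof.* All entries of $Y_0$ lie in $[-1,1]$, and $PY_0=0$. Consider the auxiliary kernel $\varphi_0(x)=\min\{1,\max(2-x,0)\}$. It has height $H$ and $\omega=1$, and its function $\psi$ is the identity on $[-1,1]$. Lemma 3 for this kernel gives $\|Y_0\|_F^2/2\le\Gamma$. The claim follows from (2). $\blacksquare$

### E. The final result

**Proposition 1.** *On the example (6), if the parameters are admissible and $\mu L\ge12\Gamma(1-c)$, then $X_k\to X_\dagger$.*

*Proof.* We prove by induction that, at the start of every stage, the scaled iterate $Y=D(s,u,v)$ satisfies
$$G(Y)\le\Gamma/c^2,\qquad|s|\le1. \tag{10}$$
The first stage is covered by Lemma 5 and the choice of $\delta_0$. Assume (10), and let $\widehat Y$ be the result of the stage before rescaling.

By Lemma 1 with $q=1$, each step decreases $G$ by at least $\mu\nu^2/2$. So $G\le4\Gamma$ throughout the stage, and Lemma 4 applies. If some step starts with $\nu\le1$, Lemma 3 gives $G(\widehat Y)\le\Gamma$. Otherwise,
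$$G(\widehat Y)\le\Gamma/c^2-\mu L/2\le\Gamma,$$
because $c^{-2}-1\le6(1-c)$. In either case, $G(\widehat Y/c)\le\Gamma/c^2$ by (2).

By Lemma 4, one step maps a value $s\in[-1,1]$ to a value $s'$ with
$$|s'|\le(1-\mu/2)|s|+\mu/8\le1 .$$
Since $\mu L\ge8(1-c)$, the final value satisfies
$$|\widehat s|\le\tfrac14+\tfrac34e^{-4(1-c)}\le c .$$
The last inequality holds at $c=1/2$ and $c=1$, and hence between them by convexity. This proves (10) for the next stage.

Thus the $s$- and $v$-entries of $X_k$ have modulus at most $\delta_k$ for every $k$. They tend to zero, and (6) forces $X_k\to X_\dagger$. $\blacksquare$

The same lemmas give an obstruction that does not involve gradient projection.

**Corollary 1.** *On the example (6), let $(\delta(\theta),X(\theta))$, $0<\theta<1$, be a continuous curve with $\delta>0$, $X$ feasible, and $P\psi(X/\delta)=0$. Suppose that $(\delta,X)\to(\infty,\widetilde X)$ as $\theta\to0$, and that $\delta\to0$ as $\theta\to1$. Then $X\to X_\dagger$ as $\theta\to1$. The function $\delta(\theta)$ need not be monotone.*

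*Proof.* Write $Y=X/\delta=D(s,u,v)$, so that $Y\to0$ as $\theta\to0$. Lemmas 3 and 4 exclude $\Gamma<G(Y)\le4\Gamma$. By continuity, $G(Y)\le\Gamma$ on the whole curve. Lemma 4 then gives $\|v\|_\infty<1$ and $|\psi(s)|\le1/8$. The latter excludes $1/4<|s|\le1$, so $|s|\le1/4$ throughout. Multiply by $\delta\to0$ and use (6). $\blacksquare$

Schedules that are too fast for Proposition 1 fail for a simpler reason. The proof is given in the Appendix.

**Proposition 2.** *Let $\Delta<n-1$. There are a $\Delta$-isometry on $\mathbb R^{n\times n}$ and a rank-one matrix $X_\star$ such that $\inf_k\|X_k-X_\star\|_F>0$ for every kernel satisfying Assumption 1 and all admissible parameters with $\mu L<(1-c)(n-1)/\Delta$.*

**Theorem 1.** *Let the kernel satisfy Assumption 1, and let $r$ be an integer with*
$$2^{67}H\Delta^2/n\le r\le\Delta/\omega^2 .$$
*There are two instances, each consisting of a $\Delta$-isometry on $\mathbb R^{n\times n}$ and a matrix $X_\star$ of rank at most $r$, with the following property. For every admissible $(\mu,L,c)$, the SRF iterates fail to converge to $X_\star$ on at least one of them, whichever admissible $\delta_0$ is used.*

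*Proof.* The hypothesis implies $\Delta\le2^{-68}n<n-1$. If $\mu L<(1-c)(n-1)/\Delta$, use Proposition 2. Otherwise,
$$\frac{\mu L}{1-c}\ge\frac n{2\Delta}\ge\frac{2^{66}H\Delta}r\ge2^{41}HK\ge12\Gamma,$$
and Proposition 1 applies. $\blacksquare$

*Remark 1.* For the Gaussian kernel and large $n$, take $r=1$ and $\Delta=2^{-34}\sqrt n$. Then NNM recovers $X_\star$, and the global optimizers studied in [1] converge to it. The restricted isometry constants tend to zero at all orders $o(\sqrt n)$. Nevertheless, SRF fails, and in Proposition 1 its limit has rank of order $\sqrt n$ and is orthogonal to $X_\star$.

*Remark 2.* The block-diagonal sum of the two instances has size $2n$ and rank $r+1$, and it defeats all admissible parameters at once. Indeed, the iteration decouples over the blocks. The sum of the two oblique projections still yields (1), because the nuclear norms of the diagonal blocks of $X$ add up to at most $\|X\|_*$.

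*Remark 3.* Only $O(n\Delta)$ measurements are needed. By the matrix deviation inequality [15, Thm. 9.1.1], a normalized Gaussian map $\mathcal G$ with $m$ rows satisfies
$$\mathbb E\sup_{\|X\|_*\le1}\big|\|\mathcal G(X)\|_2-\|X\|_F\big|=O(\sqrt{n/m}).$$
So a map satisfying (1) with $4\Delta$ in place of $\Delta$ exists with $m=O(n\Delta)$. Keep the $n$ diagonal entries of $X-\Pi X$, and apply this map to the off-diagonal part of $X$, whose nuclear norm is at most $2\|X\|_*$. The resulting operator satisfies (1) with $\Delta/4$. The added null directions have zero diagonal, so the iterates are unchanged.

## IV. Convergence Analysis

We now show that Theorem 1 has the correct order. In this section, $\mathcal A$ has the $\Delta$-spherical section property, $\kappa=n/\Delta$, and $\operatorname{rank}X_\star\le r\le\Delta/8$. The kernel is flat, with height $H\le2\kappa$. The first lemma is a standard estimate; compare [4].

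**Lemma 6.** *If $Z=R+S\in\operatorname{null}(\mathcal A)$ and $\operatorname{rank}R\le\Delta/4$, then $\|Z\|_F\le2\|S\|_*/\sqrt\Delta$.*

*Proof.* Weyl's inequality gives $\sigma_{i+\operatorname{rank}R}(Z)\le\sigma_i(S)$. Hence
$$\sqrt\Delta\|Z\|_F\le\|Z\|_*\le\tfrac12\sqrt\Delta\|Z\|_F+\|S\|_*.\qquad\blacksquare$$

**Lemma 7.** *For admissible $\delta_0$, we have $G(Y_0)\le5\kappa r/2$.*

*Proof.* Lemma 6 gives $\|\widetilde X-X_\star\|_F\le2\sqrt\kappa\|\widetilde X\|_F$. By orthogonality, $\|X_\star\|_F^2\le5\kappa\|\widetilde X\|_F^2$. Consequently,
$$\|\widetilde X\|_F^2=\langle\widetilde X,X_\star\rangle\le\delta_0\sqrt r\,\|X_\star\|_F\le\delta_0\sqrt{5\kappa r}\,\|\widetilde X\|_F .$$
Now use $G(Y_0)\le\|Y_0\|_F^2/2$. $\blacksquare$

Define
$$\chi(x)=|x|\,\mathbf 1_{\{|x|\le256\kappa\}}+3x\,\psi(x/2),\qquad\Phi(\delta)=\sum_{i=1}^r\chi\big(\sigma_i(X_\star)/\delta\big).$$

**Lemma 8.** *Let $X$ be feasible, $Y=X/\delta$, and $Z=(X-X_\star)/\delta$. If $G(Y)\le H\Delta/64$, then*
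$$\|Z\|_F^2\le16\kappa E(Y),\qquad E(Y)\le2\Phi(\delta)+32\kappa\,\nu(Y)^2 .$$

*Proof.* Flatness gives $g(H/2)\ge H/8$. So at most $\Delta/8$ singular values of $Y$ exceed $H/2$. Let $S$ be the part of $Y$ formed by the remaining ones.

We have $\sigma^2\le2\sigma\psi(\sigma)$ on $[0,1]$ and $\sigma\le2\sigma\psi(\sigma)$ on $[1,H/2]$. Also, $E\le2G\le n/16$. Therefore
$$\|S\|_*\le\sqrt{2nE}+2E\le2\sqrt{nE}.$$
Since $\operatorname{rank}(Z-S)\le\Delta/4$, Lemma 6 proves the first claim.

For the second, we use the scalar inequality
$$x\psi(y)\le\frac{(y-x)^2}{64\kappa}+\chi(x),\qquad x,y\in\mathbb R. \tag{11}$$
By symmetry, it suffices to check it for $x\ge0$.

- If $x\le256\kappa$, then $x\psi(y)\le x\le\chi(x)$.
- If $x>256\kappa$ and $|y-x|\ge x/2$, the quadratic term is at least $x$.
- Otherwise $x/2<y<3x/2$, and monotonicity of $\varphi$ gives $\psi(y)\le3\psi(x/2)$.

Apply (4) and (11) to the symmetric dilations of $Y$ and $X_\star/\delta$, where the dilation of $Y$ is $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Since $\psi$ is odd, it commutes with dilation. Since $\chi$ is even and $\chi(0)=0$, dividing by two yields
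$$\langle\psi(Y),X_\star/\delta\rangle\le\frac{\|Z\|_F^2}{64\kappa}+\Phi(\delta)\le\frac E4+\Phi(\delta).$$
Finally, $Z$ is a null matrix, so
$$\langle\psi(Y),Z\rangle\le4\nu\sqrt{\kappa E}\le E/4+16\kappa\nu^2 .$$
The left sides of these two inequalities add up to $E$, which proves the second claim. $\blacksquare$

The next lemma bounds the total contribution of each singular value of $X_\star$ over all stages, independently of its size.

**Lemma 9.** $\ (1-c^2)\sum_{j\ge0}\Phi(\delta_0c^j)\le536\,\kappa r$.

*Proof.* Fix a singular value $\sigma>0$, and let $x_j=\sigma/(\delta_0c^j)$. The terms with $x_j\le256\kappa$ add up to at most $256\kappa/(1-c)$. So the first part of $\chi$ contributes at most $512\kappa$.

Monotonicity of $\varphi$ gives
$$(1-c^2)\,y\psi(y)\le2\big(g(y)-g(cy)\big).$$
At $y=x_j/2$, the right side telescopes to at most $2H$. The second part of $\chi$ therefore contributes at most $12H\le24\kappa$. $\blacksquare$

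**Theorem 2.** *Let $\mathcal A$ have the $\Delta$-spherical section property, and let the kernel be flat with height $H\le2n/\Delta$. Suppose that the parameters are admissible and*
$$\operatorname{rank}X_\star\le r\le2^{-16}H\Delta^2/n,\qquad1-c\le\frac{\mu\Delta}{64n}.$$
*Then, for every $k$,*
$$\|X_k-X_\star\|_F\le134\,\frac{n\sqrt r}{\Delta}\,\delta_k .$$

*Proof.* The hypotheses give $r\le\Delta/8$, $560\kappa r\le H\Delta/64$, and $32\kappa(1-c^2)\le\mu$. We show by induction that $G(Y_k)\le560\kappa r$. Lemma 7 covers $k=0$.

Assume the bound up to index $k$, so that Lemma 8 applies to these iterates. By Lemma 1, a step after which $\delta$ is unchanged does not increase $G$. For the last step of the stage with parameter $\delta_0c^j$, use Lemma 1 with $q=c$ together with Lemma 8. The terms containing $\nu^2$ have a nonpositive sum, so $G$ increases by at most $c^{-2}(1-c^2)\Phi(\delta_0c^j)$. Since $c\ge63/64$, Lemma 9 gives
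$$G(Y_{k+1})\le\tfrac52\kappa r+(64/63)^2\,536\,\kappa r\le560\kappa r .$$
This completes the induction. By Lemma 8 and $E\le2G$,
$$\|X_k-X_\star\|_F^2\le32\cdot560\,\kappa^2r\,\delta_k^2\le134^2\kappa^2r\,\delta_k^2 .\qquad\blacksquare$$

For bounded $L$, Proposition 2 shows that the condition on $1-c$ also has the correct order.

Let $\rho(n,\Delta)$ be the largest integer $r\ge0$ for which some admissible $(\mu,L,c)$ guarantees $X_k\to X_\star$. The guarantee must cover every $n\times n$ matrix of rank at most $r$, every operator with the $\Delta$-spherical section property, and every admissible $\delta_0$.

**Corollary 2.** *For every flat kernel of height $H\le2n/\Delta$,*
$$\big\lfloor2^{-16}H\Delta^2/n\big\rfloor\le\rho(n,\Delta)<2^{67}H\Delta^2/n .$$

*Proof.* The lower bound is Theorem 2. For the upper bound, let $r=\lceil2^{67}H\Delta^2/n\rceil$. If $r\le\Delta$, Theorem 1 gives $\rho<r$. Otherwise, let $X_\star$ be an orthogonal projector of rank $\lceil\Delta\rceil\le r$, and let it span the null space. This operator has the $\Delta$-spherical section property, and all iterates are zero. Again $\rho<r$. $\blacksquare$

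## V. Conclusion

The guarantee $r<\Delta/2$ for global optimizers of the smoothed rank does not extend to the SRF iterates. For flat kernels of height $H\le 2n/\Delta$ and admissible parameters, the correct order is $H\Delta^2/n$. The kernels of [1] thus lose a factor of order $n/\Delta$ against NNM, and a flat kernel of height proportional to $n/\Delta$ removes this loss.

These are worst-case asymptotic statements, with large constants that we have not optimized. They do not conflict with the good performance reported in [1] for random problems. They also leave open whether larger step sizes, or schedules with abrupt drops in $\delta$, can do better.

## Appendix: Proof of Proposition 2

Let $\beta=\Delta/(n-1)<1$, and define $\eta>0$ by $(n-1)\eta^2=\beta/(1-\beta)$. Put
$$X_\star=\operatorname{diag}(1,0,\dots,0),\qquad Z=\operatorname{diag}(1,-\eta,\dots,-\eta),\qquad\Pi X=-\frac{\sum_{i\ge2}X_{ii}}{(n-1)\eta}\,Z .$$
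Then $\Pi Z=Z$ and $\|Z\|_F^2=1/(1-\beta)$, so $\|\Pi X\|_F\le\|X\|_*/\sqrt\Delta$. Hence $\mathcal A(X)=\operatorname{vec}(X-\Pi X)$ is a $\Delta$-isometry whose null space is spanned by $Z$.

Write $X_k=X_\star-z_kZ$. Then $z_0=1-\beta$, and (3) becomes
$$z_{k+1}=(1-\mu\beta w_k)z_k+\mu(1-\beta)\,\varphi(|1-z_k|/\delta_k)(1-z_k),\qquad w_k=\varphi(\eta|z_k|/\delta_k).$$
By induction, $0<z_k\le1$ and $z_{k+1}\ge(1-\mu\beta w_k)z_k$. In particular, $z_k\ge z_0(1-\mu\beta)^k$.

The hypothesis gives $(1-\mu\beta)^L\ge1-\mu\beta L>c$. So $z_k/\delta_k$ grows at least geometrically. By (2), $\varphi(x)\le2H/x^2$, and thus $\sum_kw_k<\infty$. Each factor $1-\mu\beta w_k$ is at least $1-\beta>0$, and we conclude that
$$\inf_kz_k\ge z_0\prod_{k\ge0}(1-\mu\beta w_k)>0.\qquad\blacksquare$$
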